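\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of Theorem \ref{#1}. }}
\newcommand{\qed}{\hfill$\Box$\medbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Short Proofs of the Bounds for Non-Adaptive Conflict Resolution with Simultaneous Successful Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ stations share a channel and that at most $k$ of them have a message to send. A time slot delivers all the messages sent in it if there are at most $d$, and none otherwise. A station stops transmitting once its message is delivered. De Bonis showed that a non-adaptive schedule of $O((k/d)\log(2n/k))$ slots suffices for $1\le d\le k\le n$, and gave a lower bound for $k\ge 3(d+1)$. Zhang recently shortened the proof of the upper bound and showed that it is tight for $d<k$.

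We give simpler proofs of both theorems of De Bonis. For the upper bound, the only probabilistic step is a birthday estimate that does not involve $d$. The factor $1/d$ comes from merging slots of a round robin. The lower bound follows, in a slightly stronger form, from counting sets of columns with equal sums. We also give a one-page proof of Zhang's tight lower bound for such schedules, again for $d<k$.
\end{abstract}

\section{Introduction}
When stations share a channel, their transmissions interfere and have to be coordinated. In the classical model, two simultaneous transmissions already destroy each other. Many receivers, however, can decode several packets at once. De Bonis \cite{db} asked whether a receiver that decodes $d$ packets at a time makes conflict resolution $d$ times faster, and proved that it does, up to a constant factor. This paper looks for the simplest explanation of that result and of the lower bound that accompanies it.

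We work in the model of \cite{db}. There are $n$ stations, and an unknown set of at most $k$ of them is {\em active} at the start. Time is slotted and all stations start together. A {\em schedule}, or non-adaptive algorithm, of length $t$ fixes in advance a set of stations for each of $t$ slots. In each slot, the scheduled stations that are still active transmit. If at most $d$ transmit, they all succeed, are told so, and become inactive. Otherwise there is a {\em conflict} and they all remain active. The schedule is a {\em conflict resolution algorithm} if, for every initial set of at most $k$ stations, no station is active at the end.

For $d=1$ and $n\ge 2k$, the optimal length is $\Theta(k\log(n/k))$. The upper bound is due to Koml\'os and Greenberg \cite{kog}, with later proofs through selectors in \cite{dgv,ko}. The lower bound appears in \cite{cms,cohen,csurus}.

For general $d$, De Bonis \cite{db} obtained the upper bound $O(\frac kd\log\frac nk)$ from generalized selectors. Their existence rests on a long estimate that treats $d\le2$ directly and $d\geq 3$ by a Chernoff bound. For $k\ge3(d+1)$, the same paper proves the lower bound
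\begin{equation}\label{eq:old}
\Omega\Big(\frac{k}{d\log(k/d)}\log\frac{n}{k(d+1)}\Big)
\end{equation}
by an induction on the length that uses random sampling and estimates of the binary entropy function.

The closest work to ours, and the shortest earlier proof of the upper bound that we know, is that of Zhang \cite[Section 3]{zh}. It hashes stations directly to slots and verifies a selector property by two different counts, one for $d=1$ and one for $d\ge2$. Zhang also proves a matching lower bound for all $d<k$, as a consequence of a general theorem on disjoint subfamilies with equal unions.

\subsection{Our results}
Our proof of the upper bound separates the randomness from the capacity of the channel. We give the stations random names from a range of size $O(k)$, so that few active stations share a name. We then call the names in round robin, $\lceil d/2\rceil$ at a time. A conflict involves at least twice as many stations as names, so few stations are in conflicts. There is no case distinction, and $d$ occurs in no probability.

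For $d=1$ this is essentially the first of Zhang's two counts. Our observation is that merging slots makes it work for every $d$. The naming maps are a standard object, essentially the lossless condensers of \cite{tuz}, and related expanders were applied to selection and conflict resolution in \cite{ck,ind,mns}. We halve the number of active stations in stages, as in \cite{db,dgv,ko,zh}.

The saving is larger for the lower bound. As in \cite{db}, which builds on \cite{afk,csurus}, the obstruction consists of $d+1$ disjoint groups of stations that occupy the same slots. We look for groups with equal {\em sums} of columns, because a station can be subtracted from a sum. The induction from the sunflower lemma of Erd\H os and Rado \cite{er} then finishes the proof in a few lines. Sunflowers were applied to sets of integers with equal sums by Erd\H os and S\'ark\"ozy \cite{es}.

Section \ref{sec:structures} relates schedules to the two structures that we use, and Section \ref{sec:bounds} derives the bounds. All logarithms are binary. The next two statements contain Theorems 1 and 2 of \cite{db}.

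\begin{theorem}\label{thm:upper}
For all integers $1\le d\le k\le n$, there is a conflict resolution algorithm of length
$$t\le 1+1026\,\frac kd\log\frac{16n}{k}=O\Big(\frac kd\log\frac{2n}k\Big).$$
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that $1\le d<k\le n$, and put $u=\lfloor k/(d+1)\rfloor$. Every conflict resolution algorithm has length
$$t\ge\frac{u}{2\log(u+1)}\log\frac nk .$$
In particular, if $k\ge 3(d+1)$ then $t\ge\frac{k}{16d\log(k/d)}\log\frac nk$, which implies \eqref{eq:old}.
\end{theorem}

For $n\ge2k$, the bound of Theorem \ref{thm:upper} is literally $O(\frac kd\log\frac nk)$. For smaller $n$, the logarithm in that expression must be read as at least 1, since $k/d$ slots are always needed.

We also simplify the proof of the tight lower bound \cite[Corollary 3]{zh}. The proofs of the two theorems above do not use it.

\begin{theorem}[Zhang]\label{thm:tight}
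For $1\le d<k\le n$, every conflict resolution algorithm has length
$$t\ge\max\Big\{\frac kd,\ \frac{k}{64d}\log\frac nk\Big\}.$$
\end{theorem}

\section{Combinatorial Structures}\label{sec:structures}
The set of stations is $[n]=\{1,\ldots,n\}$. We say that a slot {\em contains} the stations scheduled in it. The {\em column} of a station $x$ is the vector $M_x\in\{0,1\}^t$ that marks the slots containing $x$.

Let $f$ be a map that assigns a {\em name} to each station. The {\em defect} of a set $A\subseteq[n]$ under $f$ is $|A|-|f(A)|$. It counts the members of $A$ that repeat the name of a smaller member of $A$, so it cannot increase when we pass to a subset.

\begin{definition}
A $(k,n)$-naming family of size $r$ is a list of $r$ maps from $[n]$ to $[256k]$ such that every $k$-subset of $[n]$ has defect less than $k/4$ under at least one of them.
\end{definition}

A single naming family halves the number of active stations for every capacity $d$.

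\begin{theorem}\label{thm:halve}
Suppose that $1\le d\le k\le n$. A $(k,n)$-naming family of size $r$ yields a schedule of length at most $513rk/d$ that, started with at most $k$ active stations, leaves fewer than $k/2$ active.
\end{theorem}
\proof
Split $[256k]$ into at most $\lceil 512k/d\rceil\le 513k/d$ intervals of at most $\lceil d/2\rceil$ names each. For each map of the family, run a {\em round} with one slot per interval. The slot contains the stations whose names lie in that interval.

Take a $k$-set $S$ containing the initially active stations, and a map $f$ of the family under which $S$ has defect less than $k/4$. Let $A\subseteq S$ be the set still active after the round of $f$. Each station has just one slot in this round, so $A$ is the disjoint union of the sets of stations transmitting in its conflicts. Each conflict involves at least $d+1$ stations and at most $\lceil d/2\rceil\le(d+1)/2$ names. Hence $|f(A)|\le|A|/2$, and
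$$|A|/2\le |A|-|f(A)|<k/4 .$$
\qed

The lower bounds rest on the following obstruction, which is the one excluded by the locally thin codes of \cite{db}.

\begin{definition}
A non-empty set of stations is blocked if every slot contains either none or more than $d$ of its members.
\end{definition}

\begin{theorem}\label{thm:blocked}
A conflict resolution algorithm has no blocked set of size at most $k$, and its length satisfies $t\ge k/d$.
\end{theorem}
\proof
If the set of active stations is blocked, no slot changes it. If $k$ stations are active, all must succeed, and a slot serves at most $d$ of them.
\qed

\section{Upper and lower bounds}\label{sec:bounds}
We begin with the birthday estimate.

\begin{theorem}\label{thm:names}
For $1\le k\le n$, there is a $(k,n)$-naming family of size $r=\lceil\log(en/k)\rceil\le\log(8n/k)$.
\end{theorem}
\proof
Fix a $k$-set, choose a map uniformly at random, and reveal the names of the $k$ stations one at a time. Whatever the earlier names are, the next one repeats one of them with probability less than $1/256$. There are at most $2^k$ choices for the set of repeating stations. So the defect is at least $k/4$ with probability less than $2^k\,256^{-k/4}=2^{-k}$. The probability that $r$ independent maps all fail on some $k$-set is therefore less than
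$$\binom nk2^{-kr}\le\Big(\frac{en}{k2^r}\Big)^k\le1 .$$
\qed

\proofof{thm:upper}
Put $k_j=\lfloor k/2^j\rfloor$. For $j=0,1,\ldots$, as long as $k_j>d$, run the schedule that Theorems \ref{thm:halve} and \ref{thm:names} give for $k_j$. It reduces the number of active stations from at most $k_j$ to at most $k_{j+1}$. In the end at most $d$ remain, and one slot containing all stations serves them. Since $x\log(8n/x)$ increases on $(0,n]$, the total length is at most
$$1+\frac{513k}{d}\sum_{j\ge0}2^{-j}\Big(\log\frac{8n}k+j\Big)=1+1026\,\frac kd\log\frac{16n}k .$$
\qed

We turn to the lower bound of De Bonis.

\proofof{thm:lower}
Call the integer vector $\sum_{x\in A}M_x$ the {\em load} of $A$. We claim that, for $0\le j\le u$, at most $k^j$ sets of size $j$ have any given load $v$.

This is clear for $j=0$. For $j\ge1$, take a maximal collection of pairwise disjoint $j$-sets of load $v$. It has at most $d$ members, since the union of $d+1$ of them would be a blocked set of size at most $k$. So it covers at most $k$ stations. By maximality, every $j$-set of load $v$ consists of one of these stations $x$ and a $(j-1)$-set of load $v-M_x$. The claim follows by induction.

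The load of a $u$-set lies in $\{0,\ldots,u\}^t$, so
$$(n/u)^u\le\binom nu\le(u+1)^t\,k^u .$$
Since $t\ge k/d\ge u$, we get $(n/k)^u\le(u+1)^tu^u\le(u+1)^{2t}$, which is the stated bound. For the last assertion, use $u\ge k/(4d)$ and $u+1\le(k/d)^2$.
\qed

Both theorems of \cite{db} are now proved. The rest of this section concerns Theorem \ref{thm:tight}.

We keep Zhang's plan \cite[Section 2]{zh}. Stations are deleted from a hidden set one at a time, guided by the slots that the set still occupies, and the deletions are then replayed from a short description. Part of the description is an explicit half of the set. Our change is to choose this half by coin tosses, independently of the order of deletion. Each slot then costs $O(1)$ bits on average, however many stations it contains. This removes the need for Zhang's population lemma and for the marking of last witnesses. We do not recover Zhang's more general theorem on equal unions.

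Write $U(A)$ for the set of slots that contain a member of $A$. The next statement adapts Zhang's sampling and repair argument. For blocked sets it needs neither the discard rule nor the theorem of Lindstr\"om used there.

\begin{theorem}\label{thm:order}
Fix a conflict resolution algorithm of length $t$, where $k\ge 2d+2$. Put $s=\lfloor k/(2d+2)\rfloor$ and $h=dt/s$. Let $A$ be a random non-empty set of at most $s$ stations such that $U(A)$ is a fixed set $T$. Then there is a fixed ordering of $[n]$ in which the first member of $A$ has expected position at most $h$.
\end{theorem}
\proof
Note that $h\ge d$, since $t\ge k/d\ge s$. We first show that some station lies in $A$ with probability at least $1/h$. Suppose not, and let $C$ be the set of stations that lie in $A$ with positive probability. Every slot of $T$ always meets $A$, so it contains more than $h\ge d$ members of $C$. The other slots contain none.

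Draw independent copies $A_0,\ldots,A_d$ of $A$. For $i\in T$, call the pair $(i,a)$ {\em bad} if the smallest member of $A_a$ in slot $i$ belongs to an earlier copy. This has probability at most $d/h$. So we can fix an outcome with at most $t(d+1)d/h=(d+1)s$ bad pairs.

A slot of $T$ with $b$ bad pairs contains at least $d+1-b$ members of $A_0\cup\cdots\cup A_d$. Adding at most $b$ stations of $C$ to this union raises that number to at least $d+1$. Doing so for every slot of $T$ gives a blocked set of size at most $2(d+1)s\le k$, contrary to Theorem \ref{thm:blocked}.

Now build the ordering greedily. Condition $A$ on avoiding the stations listed so far, and list next a station of conditional probability at least $1/h$. Once avoidance has probability zero, complete the ordering arbitrarily. The expected position is at most $\sum_{j\ge0}(1-1/h)^j=h$.
\qed

Besides the basic rules for the entropy $H$, we use one standard fact: a random positive integer with mean at most $\mu$ has entropy at most $\log(e\mu)$. It holds because the geometric distribution maximizes the entropy for a given mean \cite{ct}.

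\proofof{thm:tight}
Theorem \ref{thm:blocked} gives $t\ge k/d$. If $k<2d+2$, then $k/d<4$ and Theorem \ref{thm:lower} gives $t\ge\frac12\log(n/k)$, which suffices. Otherwise, take $s$ and $h$ as in Theorem \ref{thm:order}.

Let $X=A_1$ be a uniformly random $s$-subset of $[n]$. For $j=1,\ldots,s$ in turn, proceed as follows. For each possible value $T$ of $U(A_j)$, fix the ordering $\pi_{j,T}$ that Theorem \ref{thm:order} gives for $A_j$ conditioned on $U(A_j)=T$. Let $x_j$ be the first member of $A_j$ in $\pi_{j,U(A_j)}$, let $g_j$ be its position in that ordering, and put $A_{j+1}=A_j\setminus\{x_j\}$. All these variables are functions of $X$, and $E[g_j]\le h$.

Choose a uniformly random subset $I\subseteq[s]$, independently of $X$, and put $W=\{x_j:j\in I\}$. The {\em list} of slot $i$ is the subsequence of $x_1,\ldots,x_s$ formed by the stations in that slot. Let $c_i$ be the number of entries of this list after its last member of $W$, or the length of the list if it has no member of $W$. Given $X$, the entries belong to $W$ independently with probability $1/2$. Hence $\Pr\{c_i\ge m\}\le2^{-m}$ and $E[c_i]\le1$.

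We claim that $I$, the set $W$, the numbers $c_i$, and the positions $g_j$ with $j\notin I$ determine $X$. Suppose that $x_1,\ldots,x_{j-1}$ have been recovered, and consider a slot $i$.
\begin{itemize}
\item If it contains an unrecovered member of $W$, then $i\in U(A_j)$.
\item Otherwise, we know the position of the last member of $W$ in its list, taken as 0 if there is none. Adding $c_i$ gives the length of the list, and $i\in U(A_j)$ exactly when fewer entries than this have been recovered.
\end{itemize}
So we know $U(A_j)$, and with it the ordering $\pi_{j,U(A_j)}$. If $j\in I$, then $x_j$ is the first unrecovered member of $W$ in this ordering. If $j\notin I$, it is the station in position $g_j$. This proves the claim.

We have $H(c_i)=H(c_i+1)\le\log(2e)<3$ and $H(g_j)\le\log(eh)$. Since $I$ is independent of $X$ and has expected size $s/2$, the claim gives
$$\log\binom ns=H(X\mid I)\le E\Big[\log\binom n{|I|}\Big]+3t+\frac s2\log(eh).$$
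As $s\le n/2$, we have $\binom nj/\binom n{j-1}\ge n/(2s)$ for $1\le j\le s$. Therefore
$$\frac s2\log\frac n{2s}\le 3t+\frac s2\log(eh).$$
Put $y=t/s$. Then $2sh=2dsy\le ky$, and so
$$\log(n/k)\le 6y+\log(ey)\le 8y .$$
The theorem follows because $s\ge k/(8d)$.
\qed

\section{Conclusions}
The linear gain in $d$ comes from merging the slots of a round robin on almost distinct names, and the lower bound of \cite{db} comes from counting sets with equal loads. Theorems \ref{thm:upper} and \ref{thm:tight} together give a short proof that the optimal length is $\Theta(\frac kd\log\frac{2n}k)$ for $1\le d<k\le n$. The only non-constructive step in the upper bound is Theorem \ref{thm:names}. Explicit naming families of size $O(\log(2n/k))$ would therefore give explicit schedules of optimal order for all $d<k$ at once.

\end{document}
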